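# Bilinear Maximization Beyond Ellipsoids: The Exact Price of a Non-Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of $x^\top\theta$ when $x$ ranges over the Euclidean ball and $\theta$ over a confidence set $\{\theta:\sum_i\ell(y_i-x_i^\top\theta)\le r\}$ built from a convex loss $\ell$. Zhang, Hadiji and Combes solve the least-squares case, where this set is an ellipsoid, and ask whether other confidence sets are tractable. We determine the best polynomial-time approximation ratio for every loss satisfying mild regularity conditions. Under the Exponential Time Hypothesis it is $\sqrt{\kappa(\ell)}$, where $\kappa(\ell)$ is the largest ratio between the second-order Taylor term of $\ell$ and its Bregman divergence. In particular, the optimistic step can be solved to arbitrary accuracy only for quadratic losses.

## 1 Introduction

### 1.1 Optimistic Algorithms with General Losses

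After $n$ rounds of a linear bandit problem, the learner holds actions $x_1,\dots,x_n\in\mathbb R^d$ and rewards $y_1,\dots,y_n$. An optimistic learner forms a confidence set $\Theta$ for the unknown parameter, then plays an action maximizing $\max_{\theta\in\Theta}x^\top\theta$. Given a convex loss $\ell$, the natural set is

$$\Theta=\{\theta\in\mathbb R^d: L(\theta)\le r\},\qquad L(\theta)=\sum_{i=1}^n\ell(y_i-x_i^\top\theta).$$

Squared loss gives ellipsoids, as in LinUCB. Heavy-tailed or skewed noise suggests other choices, such as Huber's loss. Likelihood-based methods for generalized linear bandits also use sublevel sets of convex losses [2, 3, 4].

### 1.2 Bilinear Maximization over Sublevel Sets

We consider the problem

$$\text{maximize } x^\top\theta\ \text{ subject to }\ \|x\|_2\le1,\ \theta\in\Theta. \tag{$P_\ell$}$$

Its value is $\mathrm{OPT}=\max_{\theta\in\Theta}\|\theta\|_2$. Any centered ellipsoid of actions reduces to the unit ball by a linear change of variables.

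Zhang, Hadiji and Combes [1] solve this problem to any accuracy when $\Theta$ is an ellipsoid. They also show that accuracy matters, since a fixed approximation ratio can cause linear regret. Their second open question is whether tractability extends to non-ellipsoidal $\Theta$, with heavy-tailed noise as the motivation.

### 1.3 Our Contributions

For sublevel sets, the answer depends on one number:

$$\kappa(\ell)=\sup_{y,\ t\ne0}\ \frac{\ell''(y)\,t^2/2}{\ell(y+t)-\ell(y)-\ell'(y)\,t}.$$

1. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm for $P_\ell$ has a constant ratio below $\sqrt{\kappa(\ell)}$.
2. A deterministic algorithm, `TwoPoint`, achieves every ratio above $\sqrt{\kappa(\ell)}$. Its analysis extends the two-point hypercontractive inequality from powers to general convex functions and biased signs.
3. We have $\kappa(\ell)=1$ only for quadratics, and $\kappa(\ell)=\infty$ for every loss of subquadratic growth. For several losses in between, the best possible ratio is obtained by running the solver of [1] on an ellipsoid contained in $\Theta$.

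Like the hardness result of [1], our lower bound concerns worst-case inputs to the optimistic step. It is not a regret lower bound for all efficient learners.

### 1.4 Related Work

**Norm maximization.** Burer and Anstreicher [5] treat bilinear problems over two arbitrary ellipsoids. The closest sharp results concern $\ell(t)=|t|^p$ with $p\ge2$ and all $y_i=0$. There the threshold is the $L^p$ norm of a standard Gaussian [6, 7, 8]. Bhattiprolu, Lee and Naor [9] relate quadratic maximization over symmetric bodies to type-2 constants. Bhattiprolu [10] proves almost polynomial hardness for $\ell(t)=|t|$, assuming NP has no randomized quasi-polynomial algorithms. By rescaling, that result also applies to losses such as Huber's, at large radii.

These works rely on homogeneity and central symmetry. We need neither, and obtain the exact constant for each loss.

**Origins of the techniques.** Our relaxation couples a moment matrix with local distributions, as in [11]. Rounding by signs in an eigenbasis comes from [12, 6], and the inequality we extend is Bonami's [13]. The lower bound starts from the hardness of the best separable state problem, due to Harrow and Montanaro [14] and previously used for the $2\to4$ norm [15]. Our reduction imposes the constraints of that problem on the Hessian of a polynomial. We analyze it by the method behind second-order Poincaré inequalities [16, 17].

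Section 2 states the threshold and its consequences. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 some open questions. The appendix proves two auxiliary facts that are essentially known.

**Some notation.** We write $b_y(t)=\ell(y+t)-\ell(y)-\ell'(y)t$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$.

## 2 Model and Complexity

### 2.1 Losses and Instances

A *loss* is a convex, non-affine, $C^1$ function on $\mathbb R$ that is $C^2$ outside a finite set and grows at most polynomially. The loss is fixed. For the algorithm, we assume it can be evaluated to any precision in polynomial time.

Let $\mathcal F_K$ be the class of convex $C^1$ functions $f$, of class $C^2$ outside a finite set, such that

$$f(z)\ \ge\ f(y)+f'(y)(z-y)+\frac{f''(y)}{2K}(z-y)^2 \tag{1}$$

for all $z$ and all $y$ outside that set. Then $\kappa(\ell)$ is the least $K\ge1$ with $\ell\in\mathcal F_K$, or $\infty$ if there is none. The class $\mathcal F_K$ is stable under affine changes of variable, addition of affine functions, and finite positive combinations.

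An instance consists of rational data $(x_i,y_i)_{i\le n}$ and $r$, and an integer $R\ge1$ written in unary. We require

$$\|x_i\|_2\le R,\quad |y_i|\le R,\quad \Theta\subset\{\|\theta\|_2\le R\},\quad \min L\le r-1/R. \tag{2}$$

An algorithm has *ratio* $\rho\ge1$ if it returns a feasible pair of value at least $\mathrm{OPT}/\rho$. We use ETH in the form given by sparsification [18]: 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$.

### 2.2 The Approximation Threshold

**Theorem 1.** *Assume ETH. For every loss $\ell$, the infimum of the constant ratios achievable for $P_\ell$ in polynomial time is $\sqrt{\kappa(\ell)}$. If $\kappa(\ell)=\infty$, no constant ratio is achievable.*

This combines Theorems 2 and 3 below.

**Proposition 1.** *Let $\ell$ be a loss.*

1. *$\kappa(\ell)=1$ if and only if $\ell$ is quadratic.*
2. *With the convention that division by zero gives $\infty$,*
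$$\frac{\sup\ell''}{\liminf_{|t|\to\infty}2\ell(t)/t^2}\ \le\ \kappa(\ell)\ \le\ \frac{\sup\ell''}{\inf\ell''}.$$
3. *$\kappa(|t|^p)=p-1$ for $p\ge2$.*

*Proof.* Quadratics have $\kappa=1$. Conversely, (1) with $K=1$ reads

$$\frac{\ell''(y)}2\le\frac{d}{dy}\,\frac{\ell(z)-\ell(y)}{z-y}.$$

Integrate over $y\in(a,b)$, once with $z=a$ and once with $z=b$. The two inequalities give $\ell(b)-\ell(a)=(b-a)(\ell'(a)+\ell'(b))/2$. The trapezoid rule is thus exact for $\ell'$ on every interval, so $\ell'$ is affine.

For part 2, the lower bound follows by letting $|t|\to\infty$ in the definition of $\kappa$. The upper bound follows from $b_y(t)\ge(\inf\ell'')t^2/2$.

For part 3, homogeneity reduces us to $y=1$. Bernoulli's inequality gives $(1+2t+t^2)^{p/2}\ge1+pt+pt^2/2$, with equality at $t=-2$. ∎

### 2.3 Examples

Let $\mathrm{Hub}$ be Huber's loss, whose second derivative is the indicator of $[-1,1]$.

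| Loss | Threshold |
|---|---|
| $t^2$ | $1$ |
| Asymmetric squares $t^2(1+a\mathbf 1_{t>0})$, $a>0$ | $\sqrt{1+a}$ |
| $t^2/2+a\,\mathrm{Hub}(t)$ or $t^2/2+a\log\cosh t$, $a>0$ | $\sqrt{1+a}$ |
| $\lvert t\rvert^p$, $p>2$ | $\sqrt{p-1}$ |
| $\mathrm{Hub}$, $\log\cosh$, or $\lvert t\rvert^p$ with $1<p<2$ | $\infty$ |

**When an inner ellipsoid is optimal.** Suppose $\lambda^2=\sup\ell''/\inf\ell''$ is finite. Taylor's formula at the minimizer $\hat\theta$ of $L$ gives an ellipsoid $E\subset\Theta$, centered at $\hat\theta$, whose dilation by $\lambda$ contains $\Theta$. Since

$$\hat\theta+\lambda v=\tfrac{\lambda+1}2(\hat\theta+v)-\tfrac{\lambda-1}2(\hat\theta-v),$$

maximizing the norm over $E$ has ratio $\lambda$. By Theorem 1 and Proposition 1, this is optimal whenever $\ell''$ tends to its infimum at $+\infty$ or $-\infty$. That covers the second and third rows of the table.

## 3 The `TwoPoint` Algorithm

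### 3.1 Description

Fix a rational $K>1$ with $K\ge\kappa(\ell)$ and an accuracy $\varepsilon\in(0,1]$. Set $\gamma=\varepsilon/(8R^2)$. Take a grid covering $[-R-R^2,R+R^2]$, fine enough that $\ell$ varies by at most $\gamma/n$ on each cell.

The variables of our relaxation are a vector $m$, a matrix $M$, and the laws of random variables $Z_1,\dots,Z_n$ on the grid:

$$
\begin{aligned}
\text{maximize }\ &\operatorname{tr}M\\
\text{subject to }\ & M\succeq mm^\top,\qquad \operatorname{tr}M\le R^2,\qquad \textstyle\sum_i\mathbb E\,\ell(Z_i)\le r-\gamma,\\
&\mathbb E Z_i=y_i-x_i^\top m,\qquad \mathbb E Z_i^2\ge y_i^2-2y_ix_i^\top m+x_i^\top Mx_i .
\end{aligned}\tag{$P_S$}
$$

This is a semidefinite program of polynomial size.

> **Algorithm `TwoPoint`.**
>
> 1. Solve $P_S$. Write $M-mm^\top=\sum_j\sigma_j^2e_je_j^\top$ in an orthonormal basis $(e_j)$.
> 2. Set $m_j=e_j^\top m$ and $a_j=\sqrt{(m_j^2+\sigma_j^2)/K}$.
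> 3. Define independent variables $\xi_j$. If $|m_j|\ge a_j$, let $\xi_j=m_j$. Otherwise let $\xi_j\in\{-a_j,a_j\}$ have mean $m_j$.
> 4. Fix the $\xi_j$ one at a time, each time minimizing the conditional expectation of $L(\sum_j\xi_je_j)$.
> 5. Output $\theta=\sum_j\xi_je_j$ and a unit vector $x$ aligned with it.

**Remark (Computational complexity).** The running time is polynomial in the input length and $1/\varepsilon$. The analysis below leaves margins of $\gamma$ in the constraint and $\varepsilon/2$ in the objective. Moreover, $\ell$ has a polynomial Lipschitz constant on the relevant range. Inverse polynomial precision therefore suffices throughout.

Specifically, an approximate solution of $P_S$ is repaired by adding a small multiple of the identity to $M$, normalizing the laws, shifting each $Z_i$, and adding a small independent symmetric sign to it. The rounding analysis needs only that $Z_i$ has finite support. The conditional expectations are computed by rounding the summands of each residual to a fine grid and convolving their laws.

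### 3.2 A Comparison Inequality

The rounding controls the norm for every outcome of the signs. The difficulty is to control the loss when the signs are arbitrarily biased.

**Lemma 1.** *Let $K>1$ and $f\in\mathcal F_K$, with $f(-1)=f(1)=0$. There is $c\ge0$ such that $f(t)\ge c(t^2-K)$ for all $t\in\mathbb R$.*

*Proof.* By convexity, $f\ge0$ outside $(-1,1)$. For $|z|>\sqrt K$ put $c_z=f(z)/(z^2-K)$, and let $c=\inf_z c_z\ge0$. The claim then holds for $|t|\ge1$. It remains to show that $f(t)\ge c_z(t^2-K)$ on $[-1,1]$ for each $z$, since we may then let $c_z\to c$.

By reflection assume $z>\sqrt K$. If $c_z=0$, convexity forces $f=0$ on $[-1,z]$ and we are done. Otherwise set

$$h(y)=\frac{f(y)-c_z(y^2-K)}{c_z(K-1)}.$$

Then $h(\pm1)=1$ and $h(z)=0$. We must show that $h\ge0$ on $[-1,1]$.

*Step 1: A bound on slopes.* Substituting $h$ into (1) gives, for all but finitely many $y\in[-1,1]$,

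$$\frac{h''(y)}2+K\,\frac{d}{dy}\frac{h(y)}{z-y}\le1 .$$

Integrate over an interval $[a,b]\subset[-1,1]$ with $h(a)=h(b)\ge0$. The second term contributes a nonnegative amount, so

$$h'(b)-h'(a)\le2(b-a). \tag{3}$$

*Step 2: Growth of sublevel sets.* Suppose that $h$ is negative somewhere in $[-1,1]$. For $\lambda\in[0,1)$, let $a(\lambda)$ and $b(\lambda)$ be the smallest and largest points of $\{y\in[-1,1]:h(y)\le\lambda\}$. Then $h(a(\lambda))=h(b(\lambda))=\lambda$. The width $w=b-a$ is nondecreasing, and $w(0)>0$.

The monotone functions $a$ and $b$ are differentiable at almost every $\lambda$. At such points $h'(a)a'=h'(b)b'=1$, and hence $h'(a)<0<h'(b)$. By (3),

$$w'=\frac1{h'(b)}+\frac1{|h'(a)|}\ \ge\ \frac4{h'(b)-h'(a)}\ \ge\ \frac2w .$$

The increment of a nondecreasing function is at least the integral of its derivative. Therefore $w(\lambda)^2\ge w(0)^2+4\lambda$. Letting $\lambda\to1$ contradicts $w\le2$. ∎

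**Proposition 2.** *Let $K>1$ and $f\in\mathcal F_K$. Let $\xi_1,\dots,\xi_k$ be independent, with $\xi_j\in\{-a_j,a_j\}$, $a_j>0$, and $\mathbb E\xi_j=m_j$. If $Z$ has finite support and*

$$\mathbb EZ=\sum_jm_j,\qquad \operatorname{Var}Z\ge\sum_j(Ka_j^2-m_j^2),$$

*then $\mathbb Ef(\sum_j\xi_j)\le\mathbb Ef(Z)$.*

*Proof.* The case $k=0$ is Jensen's inequality.

For $k=1$, rescale so that $a_1=1$. Since the means agree, we may subtract an affine function and assume $f(\pm1)=0$. We have $\mathbb EZ^2\ge K$, so Lemma 1 gives $\mathbb Ef(Z)\ge0=\mathbb Ef(\xi_1)$.

For $k\ge2$, put $S=\sum_{j\ge2}\xi_j$ and $v=\sum_{j\ge2}(Ka_j^2-m_j^2)$, so that $0<v<\operatorname{Var}Z$. We first write the law $\pi$ of $Z$ as a mixture of laws of variance exactly $v$. For each atom $z$, continuity gives $t_z\in(0,1)$ such that

$$\pi_z=(1-t_z)\pi+t_z\delta_z$$

has variance $v$. Mixing the $\pi_z$ with weights proportional to $\pi(z)/t_z$ recovers $\pi$, because $\sum_z\pi(z)(\delta_z-\pi)=0$.

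Let $I$ be the mixture index, independent of the $\xi_j$, and put $Y=\mathbb E[Z\mid I]-\mathbb ES$. The induction hypothesis, applied conditionally on $I$ to a translate of $f$, gives

$$\mathbb Ef(Y+S)\le\mathbb Ef(Z).$$

Also $\mathbb EY=m_1$ and $\operatorname{Var}Y=\operatorname{Var}Z-v\ge Ka_1^2-m_1^2$. The function $t\mapsto\mathbb Ef(t+S)$ belongs to $\mathcal F_K$. The case $k=1$ therefore gives $\mathbb Ef(\xi_1+S)\le\mathbb Ef(Y+S)$. ∎

### 3.3 Algorithm Correctness

**Theorem 2.** *`TwoPoint` returns $\theta\in\Theta$ with $\|\theta\|_2\ge\mathrm{OPT}/\sqrt K-\varepsilon$. Every ratio above $\sqrt{\kappa(\ell)}$ is therefore achievable in polynomial time.*

*Proof.* *Step 1: Value of the relaxation.* Let $\theta^\star$ be optimal, let $\hat\theta$ minimize $L$, and put $\theta'=(1-2R\gamma)\theta^\star+2R\gamma\hat\theta$. By (2), $L(\theta')\le r-2\gamma$ and $\|\theta'\|_2\ge\mathrm{OPT}-\varepsilon/2$.

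Take $m=\theta'$ and $M=\theta'\theta'^\top$. Let $Z_i$ have mean $y_i-x_i^\top\theta'$ and be supported on the endpoints of one grid cell. This point is feasible for $P_S$. The optimal solution thus satisfies $\sqrt{\operatorname{tr}M}\ge\mathrm{OPT}-\varepsilon/2$.

*Step 2: Norm of the output.* For every outcome of the signs,

$$\|\theta\|_2^2\ge\sum_ja_j^2=\operatorname{tr}M/K .$$

*Step 3: Feasibility.* Fix $i$ and write the residual as $y_i-\sum_j(x_i^\top e_j)\xi_j$. Its mean is $\mathbb EZ_i$. Each nonconstant summand is supported on two opposite values. Its contribution to the variance condition of Proposition 2 is

$$(x_i^\top e_j)^2(Ka_j^2-m_j^2)=(x_i^\top e_j)^2\sigma_j^2 .$$

These contributions sum to at most $x_i^\top(M-mm^\top)x_i\le\operatorname{Var}Z_i$. Absorbing the constant terms into a translate of $\ell$, Proposition 2 gives $\mathbb E\,\ell(y_i-x_i^\top\theta)\le\mathbb E\,\ell(Z_i)$. Hence $\mathbb EL(\theta)\le r-\gamma$, and line 4 preserves this bound.

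*Step 4: From additive error to ratio.* By (2) and the Lipschitz bound, $\Theta$ contains a ball of inverse polynomial radius. So $\mathrm{OPT}$ is at least inverse polynomial, and a small enough $\varepsilon$ gives any fixed ratio above $\sqrt K$. ∎

## 4 The Matching Lower Bound

Consider a small mean-zero perturbation of residuals that all equal $y$. If it moves a few residuals by $\Delta$, it costs about $b_y(\Delta)/\Delta^2$ per unit of squared norm. If it is spread evenly, it costs about $\ell''(y)/2$. The largest ratio between these two prices is $\kappa(\ell)$. We construct designs for which it is hard to decide whether perturbations of the first kind exist.

### 4.1 Polynomials with Constrained Hessians

The next proposition is the result of Harrow and Montanaro [14], in the subspace formulation of [19]. We derive this real, rational version in the appendix.

**Proposition 3.** *Assume ETH and fix $\eta>0$. Given a rational basis of a subspace $\mathcal M\subset\mathbb R^{N\times N}$, no algorithm running in time polynomial in $N$ and the input length distinguishes between:*

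- **Yes:** *$uu^\top\in\mathcal M$ for some unit vector $u$.*
- **No:** *$\|A\|_{\rm op}\le\eta\|A\|_F$ for every $A\in\mathcal M$.*

Equip $\mathbb R^N$ with the standard Gaussian measure, and write $\|f\|=(\mathbb Ef^2)^{1/2}$. For $D\ge1$, define the vector space

$$V_D=\{f:\ f\text{ is a polynomial of degree at most }D,\ \ \mathbb Ef=0,\ \ \nabla^2f(w)\in\mathcal M\text{ for all }w\}.$$

In the Yes case, $V_D$ contains $w\mapsto h(u^\top w)$ for every univariate polynomial $h$ of degree at most $D$ and Gaussian mean zero. In the No case, all its elements are spread out, with a constant independent of $D$.

**Lemma 2.** *In the No case with $\eta\le(6\cdot3^DD^{3/2})^{-1}$, every $f\in V_D$ satisfies $\mathbb Ef^4\le10\|f\|^4$.*

*Proof.* Normalize $\|f\|=1$, and write $f=\sum_{j=1}^Df_j$ by Hermite degree. If $B\perp\mathcal M$, the polynomial $\langle B,\nabla^2f\rangle$ vanishes. So do its Hermite components $\langle B,\nabla^2f_j\rangle$. Thus each $f_j$ lies in $V_D$, and so does $F=\sum_jf_j/j$. Note that $\|F\|\le1$.

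Put $\Gamma=\nabla f^\top\nabla F$. Gaussian integration by parts gives $\mathbb E[f\phi(f)]=\mathbb E[\phi'(f)\Gamma]$ for every polynomial $\phi$. Hence $\mathbb E\Gamma=1$ and $\mathbb Ef^4=3\,\mathbb E[f^2\Gamma]$. By Cauchy–Schwarz, $\mathbb Ef^4\le9\,\mathbb E\Gamma^2$.

The Gaussian Poincaré inequality and the No condition give

$$\operatorname{Var}\Gamma\le\mathbb E\|\nabla^2f\,\nabla F+\nabla^2F\,\nabla f\|_2^2\le\eta^2\,\mathbb E\big(\|\nabla^2f\|_F\|\nabla F\|_2+\|\nabla^2F\|_F\|\nabla f\|_2\big)^2 .$$

Both gradients have $L^2$ norm at most $\sqrt D$, and both Hessians have $L^2$ norm at most $D$. By Gaussian hypercontractivity, their $L^4$ norms are at most $3^{D/2}$ times larger. So $\operatorname{Var}\Gamma\le4\eta^29^DD^3\le1/9$, and $\mathbb Ef^4\le10$. ∎

We also use a standard discretization, proved in the appendix.

**Lemma 3.** *For each fixed $k$, one can compute in time polynomial in $N$ a list $\omega_1,\dots,\omega_n\in\mathbb Q^N$ whose uniform law has the standard Gaussian moments up to degree $k$.*

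### 4.2 The Reduction

**Theorem 3.** *Assume ETH. If $1\le\rho<\sqrt{\kappa(\ell)}$, no polynomial-time algorithm for $P_\ell$ has ratio $\rho$.*

*Proof.* The constants in Steps 1 and 2 depend only on $\ell$ and $\rho$.

*Step 1: The two prices.* By continuity, we can choose $\Delta\ne0$ and a rational $y$ near which $\ell$ is $C^2$, such that $\ell''(y)/2>\rho^2b_y(\Delta)/\Delta^2$. Write $b=b_y$. Choose $H,J>0$ and $\lambda>1$ with

$$H<\ell''(y)/2,\qquad J>b(\Delta)/\Delta^2,\qquad H>\lambda^4\rho^2J .$$

There is $\tau>0$ such that $b(t)\ge Ht^2$ for $|t|\le\tau$. Since $b\ge0$, it follows that

$$b(t)\ge H(t^2-t^4/\tau^2)\qquad\text{for all }t. \tag{4}$$

Fix $s_0>0$ such that $H(1-10s_0^2/\tau^2)>\lambda^4\rho^2J$.

*Step 2: A cheap univariate perturbation.* Let $g$ be a standard Gaussian, let $\mathbb P(g>t_\delta)=\delta$, and put $Z=\Delta(\mathbf 1_{g>t_\delta}-\delta)$. As $\delta\to0$,

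$$\mathbb E\,b(Z)=\delta b(\Delta)+o(\delta),\qquad\mathbb EZ^2=\delta\Delta^2+o(\delta).$$

Fix $\delta$ so that $\mathbb E\,b(Z)<J\,\mathbb EZ^2$ and $\mathbb EZ^2<s_0^2$.

There is a polynomial $P\ge b$ on $\mathbb R$ with $\mathbb EP(Z)<J\,\mathbb EZ^2$. To construct it, approximate $b$ uniformly from above on $[-3|\Delta|,3|\Delta|]$ and add $(t/(2\Delta))^{2j}$ for large $j$. The added term is at most $4^{-j}$ on the range of $Z$. Outside the approximation interval it dominates the error, because $b$ grows polynomially.

Let $q=\max(4,\deg P)$. Polynomials are dense in Gaussian $L^q$. So there is a polynomial $h$, of some degree $D$, with

$$\mathbb Eh(g)=0,\qquad s^2:=\mathbb Eh(g)^2\in(0,s_0^2),\qquad\mathbb EP(h(g))<Js^2 .$$

Choose $\beta$ strictly between $\mathbb EP(h(g))$ and $Js^2$, with $\ell(y)+\beta$ rational. Fix $\eta$ as in Lemma 2.

*Step 3: The instance.* Given $\mathcal M$, compute a rational orthogonal basis $\varphi_1,\dots,\varphi_d$ of $V_D$ with norms in $[1/\lambda,1]$. This takes polynomial time, as $D$ is fixed. The polynomial $f_\theta=\sum_j\theta_j\varphi_j$ satisfies

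$$\|\theta\|_2/\lambda\le\|f_\theta\|\le\|\theta\|_2 .$$

Take the points of Lemma 3 with $k=qD$, and let $\mathbb E_n$ denote the average over them. Set

$$x_i=-(\varphi_1(\omega_i),\dots,\varphi_d(\omega_i)),\qquad y_i=y,\qquad r=n(\ell(y)+\beta).$$

Since $\mathbb E_nf_\theta=0$, the confidence set is

$$\Theta=\{\theta:\ \mathbb E_n\,b(f_\theta)\le\beta\}.$$

We check (2) with polynomial $R$. We have $\|x_i\|_2\le\sqrt{nd}$ and $L(0)=r-n\beta$. Convexity gives $b(t)\ge H\tau(|t|-\tau)$, so $\mathbb E_n|f_\theta|=O(1)$ on $\Theta$. Hence $\|\theta\|_2\le\lambda\sqrt n\,\mathbb E_n|f_\theta|=O(\sqrt n)$ on $\Theta$.

*Step 4: The Yes case.* The polynomial $f(w)=h(u^\top w)$ belongs to $V_D$ and has norm $s$. By moment matching,

$$\mathbb E_n\,b(f)\le\mathbb E_nP(f)=\mathbb EP(h(g))<\beta .$$

Thus $\mathrm{OPT}\ge s$.

*Step 5: The No case.* Let $f\in V_D$ have norm $\sigma=s/(\lambda^2\rho)$, which is less than $s_0$. By (4), moment matching and Lemma 2,

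$$\mathbb E_n\,b(f)\ge H\sigma^2(1-10\sigma^2/\tau^2)>Js^2>\beta .$$

So no $\theta\in\Theta$ has $\|f_\theta\|=\sigma$. As $\Theta$ is convex and contains $0$, all its points satisfy $\|f_\theta\|<\sigma$. Hence $\mathrm{OPT}\le s/(\lambda\rho)$.

An algorithm with ratio $\rho$ returns a value of at least $s/\rho$ in the Yes case and at most $s/(\lambda\rho)$ in the No case. This contradicts Proposition 3. ∎

**Remark (Noiseless data).** Suppose $\ell$ grows subquadratically and is $C^2$ near $0$, with $\ell''(0)>0$. Then Step 1 allows $y=0$ for every $\rho$. The hard labels are noiseless observations of the parameter $0$, and the radius per sample $\beta$ can be an arbitrarily small constant.

The same instances cover logistic likelihood sets. Observing each design point once with each binary label gives the loss $2\log(2\cosh(t/2))$ with $y=0$.

## 5 Future Work

Three questions remain: i) whether ETH can be weakened to $\mathcal P\ne\mathcal{NP}$ in Theorem 1; ii) how the best ratio grows with $d$ when $\kappa(\ell)=\infty$; iii) whether the confidence sets along the trajectory of an optimistic learner are easier than the worst case.

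## References

[1] R. Zhang, H. Hadiji, R. Combes. Tractable instances of bilinear maximization: implementing LinUCB on ellipsoids. arXiv:2511.07504, 2025.

[2] M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.

[3] N. Emmenegger, M. Mutný, A. Krause. Likelihood ratio confidence sets for sequential decision making. NeurIPS, 2023.

[4] J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.

[5] S. Burer, K. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

[6] A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA, 2011.

[7] G. Kindler, A. Naor, G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. Math. Oper. Res., 2010.

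[8] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.

[9] V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. STOC, 2021.

[10] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[11] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.

[12] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program., 1999.

[13] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, 1970.

[14] A. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimisation. J. ACM, 2013. Numbering follows arXiv:1001.0017.

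[15] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.

[16] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields, 2009.

[17] I. Nourdin, G. Peccati, G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. J. Funct. Anal., 2009.

[18] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

[19] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.

[20] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. Theory of Computing, 2009.

[21] F. G. Jeronimo, P. Wu, H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590, 2026.

[22] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

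[23] R. Hübener, M. Kleinmann, T.-C. Wei, C. González-Guillén, O. Gühne. Geometric measure of entanglement for symmetric states. Phys. Rev. A, 2009.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 3

No nonzero nonnegative polynomial has Gaussian mean zero. So the vector of the first $k$ Gaussian moments is interior to the convex hull of $\{(t,\dots,t^k):t\in\mathbb R\}$. It is therefore a convex combination of finitely many such points with rational $t$. The weights can be taken rational, since they solve a feasible rational linear program. Let $Q$ be their common denominator.

It now suffices to generate $N$ variables that are $k$-wise independent and uniform on a set of size $Q$. For each prime factor $p$ of $Q$, counted with multiplicity, take a field of characteristic $p$ and size between $N$ and $pN$. Evaluate a uniform polynomial of degree less than $k$ at $N$ distinct points, and keep one $\mathbb F_p$-coordinate of each value. The product of these sample spaces has polynomial size. ∎

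### A.2 Proof of Proposition 3

We follow the strategy of [20, 14]. Optimality conditions at the nearest product state are also used in [14, 21]. We need three published results.

- **(a)** [22] There is $\gamma_0\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $m'=m\,\mathrm{polylog}\,m$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\gamma_0m'$ output clauses.
- **(b)** [23] For a symmetric complex tensor $T$, the maximum of $|\langle u_1\otimes\dots\otimes u_k,T\rangle|$ over unit vectors is attained with $u_1=\dots=u_k$.
- **(c)** [14, Theorem 1 and Lemma 2] On two copies of $(\mathbb C^\nu)^{\otimes k}$, let $Q=\bigotimes_{j=1}^k(I+F_j)/2$, where $F_j$ swaps the two $j$-th factors. For unit $T,T'$, put $p(T,T')=\langle T\otimes T',Q(T\otimes T')\rangle$. If $T$ has squared overlap at most $1/2$ with every unit product tensor, then $p(T,T)\le\alpha:=1-11/1024$. Also, $p(T,T')$ is an average of Frobenius inner products of reduced density matrices, so $p(T,T')\le(p(T,T)+p(T',T'))/2$.

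*Step 1: Linear equations.* Apply (a). Give each clause six coordinates: $l_1,l_2,l_3$ for its literals, and $e,v,v'$. There are $\nu=6m'$ coordinates in total. Let $W\subset\mathbb C^\nu$ be defined by these equations:

- $l_1+l_2+l_3=e+v+v'$ in each clause;
- all the coordinates $e$ are equal;
- occurrences of the same variable are equal or opposite, according to their signs.

A satisfying assignment gives a vector of $W\cap\{\pm1\}^\nu$ with $e=1$.

Put $c=\gamma_0/1000$. We claim that if the formula is unsatisfiable, then

$$\sum_i|u_i^2-\mu|^2>c/\nu\qquad\text{for all unit }u\in W\text{ and all }\mu\in\mathbb C. \tag{5}$$

Suppose not. Cauchy–Schwarz gives $|1-\nu|\mu||\le\sqrt c\le1/2$. So $w=u/\sqrt\mu\in W$ satisfies $\sum_i|w_i^2-1|^2\le4c\nu$. Choose the square root so that the coordinates $e$ have nonnegative real part.

The distance from $w_i$ to $\{\pm1\}$ is at most $|w_i^2-1|$. It is thus less than $1/6$ for all but $144c\nu<\gamma_0m'$ coordinates. In a clause with no exceptional coordinate, the nearest signs satisfy the clause equation exactly, with $e=1$. One of its literals then has positive real part. Assigning variables by the signs of real parts violates fewer than $\gamma_0m'$ clauses, contradicting (a).

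*Step 2: Symmetric tensors.* Let $S$ be the space of symmetric tensors $T\in W^{\otimes k}$ for which $T_{i,i,i_3,\dots,i_k}$ does not depend on $i$. In the satisfiable case, $S$ contains $u^{\otimes k}$ for a normalized sign vector $u$.

In the unsatisfiable case, take a unit $T\in S$. Let the unit vector $u$ maximize $\lambda=|\langle u^{\otimes k},T\rangle|$, with its phase chosen so that the inner product is positive. Then $u\in W$, since otherwise projecting onto $W$ and normalizing would increase $\lambda$.

Contract $T$ against $u$ in $k-2$ positions. By first-order optimality, the result has the form $\lambda\,u\otimes u+B$ with $B\in u^\perp\otimes u^\perp$. The components of $T$ with exactly two positions in $u^\perp$ are mutually orthogonal, so $\binom k2\|B\|_F^2\le1$. The contracted matrix has constant diagonal, so (5) gives

$$\lambda^2c/\nu\le\|B\|_F^2\le\binom k2^{-1}.$$

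Choose $k=O(\sqrt\nu)$ so that $\lambda^2\le1/2$. By (b) and (c), $p(T,T')\le\alpha$ for all unit $T,T'\in S$.

*Step 3: Amplification.* Let $\Pi$ be the orthogonal projector onto $S$, and put $G=(\Pi\otimes\Pi)Q(\Pi\otimes\Pi)$. This is a rational matrix with $0\preceq G\preceq I$. Write $\mathsf h(G)$ for the maximum of $\langle a\otimes b,G(a\otimes b)\rangle$ over unit $a,b$. In the unsatisfiable case, $\mathsf h(G)\le\alpha$.

Each factor $(I+F_j)/2$ is proportional to the average of $zz^*\otimes zz^*$ over unit vectors $z$. Hence $G=\sum_iA_i\otimes B_i$ with $A_i,B_i\succeq0$. As in [14, Lemma 7], this implies $\mathsf h(G\otimes G')\le\mathsf h(G)\mathsf h(G')$ for every $G'\succeq0$. Indeed, given unit $a,b$, set $a_i=\operatorname{tr}_1[(A_i\otimes I)aa^*]\succeq0$ and define $b_i$ likewise. Then

$$\langle a\otimes b,(G\otimes G')(a\otimes b)\rangle=\sum_i\operatorname{tr}[G'(a_i\otimes b_i)]\le\mathsf h(G')\sum_i\operatorname{tr}a_i\operatorname{tr}b_i\le\mathsf h(G')\mathsf h(G).$$

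Fix $t$ with $\alpha^t\le\eta^2$. Let $\mathcal M$ be the space of real vectors fixed by $G^{\otimes t}$, viewed as $N\times N$ matrices with $N=\nu^{kt}$.

In the satisfiable case, $\mathcal M$ contains $UU^\top$ with $U=u^{\otimes kt}$. In the unsatisfiable case, every $A\in\mathcal M$ with $\|A\|_F=1$ satisfies

$$|\langle A,a\otimes b\rangle|^2\le\mathsf h(G^{\otimes t})\le\eta^2$$

for all unit $a,b$, so $\|A\|_{\rm op}\le\eta$.

The construction takes time polynomial in $N=\exp(O(\sqrt\nu\log\nu))=2^{o(m)}$. A polynomial-time distinguisher would therefore contradict ETH. ∎
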